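\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newenvironment{proof}{\begin{IEEEproof}}{\end{IEEEproof}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\tk}{\widetilde{\mathbf{k}}}

\begin{document}
\title{Abstract homogeneous chains:\\ a short proof of finite-time stability\\ by convex separation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Abstract homogeneous chains are differential inclusions that model the errors of several arbitrary-order sliding-mode algorithms in multi-agent systems. They are built from homogeneous convex potentials with twice continuously differentiable conjugates. Aldana-L\'opez proved that suitable gains make every such chain globally finite-time stable. This work gives a shorter, self-contained proof under the same hypotheses. We keep the original Lyapunov function, but neither expand its derivative nor select the gains recursively. The rate of decrease is a linear form in the normalized gains, plus a nonnegative damping term, and away from the origin the first nonzero coefficient of this form is positive. Vectors with this sign pattern form a convex set that omits zero, so one separating hyperplane supplies all the gains.
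\end{abstract}

\begin{IEEEkeywords}
High-order sliding modes, finite-time stability, homogeneity, Lyapunov methods, convex separation, multi-agent systems.
\end{IEEEkeywords}

\section{Introduction}
\label{sec:introduction}

\IEEEPARstart{H}{igh-order} sliding modes (HOSM) make it possible to recover the derivatives of a noise-free signal exactly and in finite time, given a bound on one higher derivative. The basic example is Levant's differentiator \cite{levant2003}. Smooth Lyapunov functions are available for it at every order \cite{cruz2019,moreno2022}, and so are closed-form gain conditions, which also cover an implicit discretization \cite{seeber2024}. These analyses proceed along the chain of integrators one level at a time.

Networked versions of the differentiator solve dynamic average consensus \cite{edcho,redcho} and leader--follower estimation \cite{elf}. In these algorithms, the communication graph couples the nonlinearities of different agents. Aldana-L\'opez \cite{ahc} brought their error systems, and that of an affine formation observer, into a single class called \emph{Abstract Homogeneous Chains} (AHCs). The main theorem of \cite{ahc} states that every AHC is globally finite-time stable for suitable gains. We know of no other proof for the whole class.

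Most of the work in that proof goes into the gains. The derivative of a Lyapunov function is computed summand by summand and organized through seven indexed families of auxiliary functions, one of which contains the Hessians of the conjugate potentials. The gains are then fixed by backward induction over nested sets. Each step uses a semicontinuous variant of the homogeneous domination lemma of \cite{andrieu2008}. A time reparameterization finally accounts for the linear damping.

The present work replaces these steps by a geometric observation. Call a vector \emph{lexicographically positive} if it is nonzero and its first nonzero entry is positive. At each nonzero state, the coefficients of the normalized gains in the rate of decrease form such a vector. Since lexicographic positivity survives convex combinations, any compact set of these vectors can be separated from the origin. The normal of the separating hyperplane serves as the vector of normalized gains. This leads to two contributions.

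\begin{enumerate}
\item We prove \cite[Theorem~1]{ahc} in full, including nonsymmetric coupling, set-valued feedback, disturbances, and damping. The proof uses no induction, domination lemma, Hessian formula, or change of time. Its only external inputs are textbook facts, stated in Sections~\ref{subsec:convex} and~\ref{sec:ahc}.

\item We describe the normalized gains certified by the Lyapunov function as an open convex cone, and deduce that finitely many AHCs of equal order admit common stabilizing gains.
\end{enumerate}

Several ingredients come from earlier work. The normalization and the Lyapunov function are those of \cite{ahc}, and we reprove what we need about them. In the scalar case, the derivative is already grouped by gains in \cite[Section~IV]{moreno2022}, where its triangular sign pattern drives a recursive domination argument. A similar sign pattern is the hypothesis of the nested Matrosov theorem \cite{loria2005}, whose proof builds a sign-definite linear combination by induction. Affine dependence on the gains is used in \cite{zapf2026} to certify boxes of gains. What is added here is the use of the classical nearest-point separation argument to obtain all the gains at once.

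\section{Preliminaries}

\subsection{Notation}

Throughout, \(\X\neq\{\mathbf0\}\) is a linear subspace of \(\R^n\) with the Euclidean inner product and norm. Gradients, conjugates, and inverses are taken within \(\X\). A point of \(\X^{m+1}\) is written \(\x=\operatorname{col}(\x_0,\ldots,\x_m)\), and \(\nabla_\mu\) is the partial gradient with respect to \(\x_\mu\). The standard basis of \(\R^{m+1}\) is \(\mathbf e_0,\ldots,\mathbf e_m\). Algebraic operations on sets act elementwise.

\subsection{Convex analysis}
\label{subsec:convex}

The conjugate and the Fenchel--Young gap of a convex function \(U:\X\to\R\) are
\[
\begin{aligned}
U^*(\y)&:=\sup_{\x\in\X}\{\x^\top\y-U(\x)\},\\
F_U(\x,\y)&:=U(\x)+U^*(\y)-\x^\top\y\geq0.
\end{aligned}
\]
When \(U\) and \(U^*\) are both finite and differentiable, \cite[Theorems~23.5 and~25.1]{rockafellar1970} give
\begin{equation}
\label{eq:fenchel}
F_U(\x,\y)=0\iff\y=\nabla U(\x)\iff\x=\nabla U^*(\y).
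\end{equation}
In particular, \(\nabla U\) and \(\nabla U^*\) are inverse to each other. We also use that the convex hull of a compact subset of \(\R^{m+1}\) is compact \cite[Theorem~17.2]{rockafellar1970}.

\subsection{Homogeneity}

Given an integer \(m\geq1\), set \(r_\mu:=(m+1-\mu)/(m+1)\) for \(\mu=0,\ldots,m\). The associated dilation and gauge are
\[
\begin{aligned}
\delta(\x;\lambda)&:=\operatorname{col}(\lambda^{r_0}\x_0,\ldots,\lambda^{r_m}\x_m),\qquad\lambda>0,\\
\varrho(\x)&:=\textstyle\sum_{\mu=0}^m\|\x_\mu\|^{1/r_\mu}.
\end{aligned}
\]
A scalar or vector function \(\phi\) on \(\X^{m+1}\) has \emph{weighted degree} \(d\) if \(\phi(\delta(\x;\lambda))=\lambda^d\phi(\x)\) for all \(\x\) and \(\lambda>0\). For instance, \(\varrho\) has weighted degree one. If \(\phi\) is scalar and continuously differentiable, differentiating this relation in \(\x_\mu\) shows that \(\nabla_\mu\phi\) has weighted degree \(d-r_\mu\). Differentiating it in \(\lambda\) at \(\lambda=1\) gives Euler's identity
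\begin{equation}
\label{eq:euler}
\sum_{\mu=0}^m r_\mu\x_\mu^\top\nabla_\mu\phi(\x)=d\,\phi(\x).
\end{equation}

\section{Abstract homogeneous chains}
\label{sec:ahc}

For parameters \(L>0\), \(\gamma\geq0\) and gains \(k_0,\ldots,k_m>0\), the object of study is the following inclusion on \(\X^{m+1}\):
\begin{equation}
\label{eq:system}
\begin{aligned}
\dot\q_\mu&=-k_\mu L^{1-r_{\mu+1}}\Q\nabla U_\mu(\q_0)+\q_{\mu+1}-\gamma r_\mu\q_\mu,\\
&\qquad\mu=0,\ldots,m-1,\\
\dot\q_m&\in-L\Q\left(k_m\mathcal S(\q_0)-\mathcal D\right)-\gamma r_m\q_m.
\end{aligned}
\end{equation}
Its solutions are the locally absolutely continuous curves that satisfy it almost everywhere. The hypotheses on the data are those of \cite[Definition~3]{ahc}.

\begin{definition}[Abstract Homogeneous Chain]
\label{def:ahc}
System \eqref{eq:system} is an AHC when its data have four properties.
\begin{enumerate}
\item The matrix \(\Q\) maps \(\X\) into itself, and \(\x^\top\Q\x>0\) for all nonzero \(\x\in\X\).
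\item Every potential \(U_\mu:\X\to\R_{\geq0}\), \(\mu=0,\ldots,m-1\), is convex, positive definite, and of class \(C^1\), satisfies \(U_\mu(\lambda\x)=\lambda^{1+r_{\mu+1}}U_\mu(\x)\) for \(\lambda\geq0\), and has a conjugate of class \(C^2\).
\item The feedback \(\mathcal S:\X\rightrightarrows\X\) is upper semicontinuous with nonempty compact convex values, and \(\mathcal S(\lambda\x)=\mathcal S(\x)\) for \(\lambda>0\). For some \(c_{\mathcal S}>0\), one has \(\x^\top\mathbf s\geq c_{\mathcal S}\|\x\|\) whenever \(\mathbf s\in\mathcal S(\x)\).
\item The set \(\mathcal D\) is a nonempty compact convex subset of the closed unit ball of \(\X\).
\end{enumerate}
\end{definition}

The right-hand side of an AHC is upper semicontinuous with nonempty compact convex values. For such inclusions, a solution starts from every point, and every bounded maximal solution is defined on \([0,\infty)\) \cite[\S7]{filippov1988}. The origin is \emph{globally finite-time stable} when it is Lyapunov stable and all maximal solutions arrive at it in finite time.

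The error system of Levant's differentiator is the case \(\X=\R\), \(\Q=1\), \(\gamma=0\), \(\mathcal D=[-1,1]\), and \(U_\mu(q)=|q|^{1+r_{\mu+1}}/(1+r_{\mu+1})\), with \(\mathcal S\) the set-valued sign. Multi-agent examples are developed in \cite[Section~IV]{ahc}.

We state \cite[Theorem~1]{ahc} together with the information on the gains that its original proof also provides.

\begin{theorem}
\label{thm:main}
Let \(m\geq1\), let \(\Q\), \(U_\mu\), \(\mathcal S\), and \(\mathcal D\) be as in Definition~\ref{def:ahc}, and take any \(k_m>1/c_{\mathcal S}\). Then, there are \(k_0,\ldots,k_{m-1}>0\) for which the origin of \eqref{eq:system} is globally finite-time stable for every \(L>0\) and every \(\gamma\geq0\).
\end{theorem}

\section{Proof of the main result}
\label{sec:proof}

Fix \(k_m>1/c_{\mathcal S}\). Lemma~\ref{lem:normalization} gives coordinates in which each block of the dynamics carries a single normalized gain. Lemma~\ref{lem:lyapunov} provides a Lyapunov candidate that does not involve the gains. Lemma~\ref{lem:sign} finds the sign pattern of its derivative, and Lemma~\ref{lem:separation} converts that pattern into gains.

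\subsection{Normalization}

Set \(\mathcal W(\x_0):=\mathcal S(\x_0)-k_m^{-1}\mathcal D\) and
\[
\f_\mu(\x,\w):=
\begin{cases}
\Q\left(\nabla U_0(\x_0)-\x_1\right),&\mu=0,\\
\nabla U_\mu(\x_0)-\x_{\mu+1},&0<\mu<m,\\
\w,&\mu=m.
\end{cases}
\]

\begin{lemma}
\label{lem:normalization}
Let \(\x_0:=\q_0/L\) and \(\widetilde k_0:=k_0\). For \(\mu=1,\ldots,m\), let \(\x_\mu:=\Q^{-1}\q_\mu/(k_{\mu-1}L)\) and \(\widetilde k_\mu:=k_\mu/k_{\mu-1}\). This invertible linear change of variables takes \eqref{eq:system} to
\begin{equation}
\label{eq:normalized}
\dot\x_\mu=-\widetilde k_\mu\f_\mu(\x,\w)-\gamma r_\mu\x_\mu,
\qquad\mu=0,\ldots,m,
\end{equation}
with \(\w\in\mathcal W(\x_0)\).
\end{lemma}

\begin{proof}
Condition~1 makes \(\Q\) invertible on \(\X\). Proposition~\ref{prop:potential} in the Appendix gives \(\nabla U_\mu(\q_0)=L^{r_{\mu+1}}\nabla U_\mu(\x_0)\), and condition~3 gives \(\mathcal S(\q_0)=\mathcal S(\x_0)\). Hence, \(\dot\q_\mu+\gamma r_\mu\q_\mu\) equals \(-k_\mu L\Q(\nabla U_\mu(\x_0)-\x_{\mu+1})\) for \(\mu<m\) and lies in \(-k_mL\Q\mathcal W(\x_0)\) for \(\mu=m\). Multiply by \(1/L\) if \(\mu=0\), and by \(\Q^{-1}/(k_{\mu-1}L)\) otherwise.
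\end{proof}

\subsection{Lyapunov construction}

Put \(\bxi_0:=\x_0\), \(\bxi_{m+1}:=\mathbf0\), and \(\bxi_\mu:=\nabla U_{\mu-1}^*(\x_\mu)\) for \(\mu=1,\ldots,m\). By \eqref{eq:fenchel},
\begin{equation}
\label{eq:inverse}
\x_{\mu+1}=\nabla U_\mu(\bxi_{\mu+1}),\qquad\mu=0,\ldots,m-1.
\end{equation}
Following \cite{ahc}, define
\[
\begin{aligned}
V_0&:=F_{U_0}(\x_0,\x_1),&\rho_0&:=2/(1+r_1),\\
V_\mu&:=F_{U_{\mu-1}}(\bxi_{\mu+1},\x_\mu),&\rho_\mu&:=2/(1+r_\mu),
\end{aligned}
\]
for \(\mu=1,\ldots,m\), and
\begin{equation}
\label{eq:V}
V:=\sum_{\mu=0}^m\frac{1}{\rho_\mu}V_\mu^{\rho_\mu}.
\end{equation}
Every \(\rho_\mu\) exceeds one. Every \(V_\mu\) is nonnegative and independent of \(\x_0,\ldots,\x_{\mu-1}\), and \eqref{eq:fenchel} gives
\begin{equation}
\label{eq:zero}
V_\mu(\x)=0\iff\bxi_\mu=\bxi_{\mu+1},\qquad\mu=0,\ldots,m.
\end{equation}

\begin{lemma}
\label{lem:lyapunov}
The function \(V\) is of class \(C^1\), has weighted degree two, and satisfies \(c_1\varrho^2\leq V\leq c_2\varrho^2\) for some \(c_1,c_2>0\).
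\end{lemma}

\begin{proof}
By condition~2, all \(\bxi_\mu\) and \(V_\mu\) are \(C^1\) functions of \(\x\). So is \(V\), because \(\rho_\mu>1\). By Proposition~\ref{prop:potential}, each \(\bxi_\mu\) has weighted degree one and each \(V_\mu\) has weighted degree \(2/\rho_\mu\). Thus, \(V\) has weighted degree two. If \(V(\x)=0\), then \(\bxi_0=\cdots=\bxi_{m+1}=\mathbf0\) by \eqref{eq:zero}, and \(\x=\mathbf0\) by \eqref{eq:inverse}. We may therefore take for \(c_1\) and \(c_2\) the extreme values of \(V\) on the compact set \(\{\varrho=1\}\).
\end{proof}

\subsection{Derivative along solutions}

Let \(\tk:=\operatorname{col}(\widetilde k_0,\ldots,\widetilde k_m)\), and let \(\g(\x,\w)\in\R^{m+1}\) have the entries
\[
g_\mu(\x,\w):=\nabla_\mu V(\x)^\top\f_\mu(\x,\w).
\]
Along a solution of \eqref{eq:normalized}, \(V\) is locally absolutely continuous. By the chain rule and \eqref{eq:euler}, at almost every time there is \(\w\in\mathcal W(\x_0)\) with
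\begin{equation}
\label{eq:derivative}
\dot V=-\tk^\top\g(\x,\w)-2\gamma V.
\end{equation}
For fixed \(\w\), the two factors of \(g_\mu\) have weighted degrees \(2-r_\mu\) and \(r_\mu-1/(m+1)\). Hence,
\begin{equation}
\label{eq:scaling}
\g(\delta(\x;\lambda),\w)=\lambda^{2\alpha}\g(\x,\w),
\qquad\alpha:=1-\frac{1}{2m+2}.
\end{equation}
At any given state, only one nonzero entry of \(\g\) has to be computed.

\begin{lemma}
\label{lem:sign}
If \(\x\neq\mathbf0\) and \(\w\in\mathcal W(\x_0)\), then \(\g(\x,\w)\) is lexicographically positive.
\end{lemma}

\begin{proof}
Since \(V(\x)>0\), there is a smallest index \(\nu\) with \(V_\nu(\x)>0\). By \eqref{eq:zero},
\[
\x_0=\bxi_0=\cdots=\bxi_\nu\neq\bxi_{\nu+1}.
\]
For \(\mu<\nu\), \eqref{eq:inverse} gives \(\x_{\mu+1}=\nabla U_\mu(\x_0)\), so \(\f_\mu=\mathbf0\) and \(g_\mu=0\).

Now consider \(\nabla_\nu V=\sum_\mu V_\mu^{\rho_\mu-1}\nabla_\nu V_\mu\). The terms with \(\mu<\nu\) vanish because \(V_\mu(\x)=0\) and \(\rho_\mu>1\). Those with \(\mu>\nu\) vanish because \(V_\mu\) does not depend on \(\x_\nu\). Thus, \(g_\nu\) has the sign of \((\nabla_\nu V_\nu)^\top\f_\nu\). From the definition of the gap, \(\nabla_0V_0=\nabla U_0(\x_0)-\x_1\), while \(\nabla_\nu V_\nu=\bxi_\nu-\bxi_{\nu+1}\) for \(\nu\geq1\).
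\begin{itemize}
\item If \(\nu=0\), the product is \(\mathbf h^\top\Q\mathbf h\) with \(\mathbf h:=\nabla U_0(\bxi_0)-\nabla U_0(\bxi_1)\). Since \(\nabla U_0\) is injective, \(\mathbf h\neq\mathbf0\), and the product is positive by condition~1.
\item If \(0<\nu<m\), the product is
\[
(\bxi_\nu-\bxi_{\nu+1})^\top\left(\nabla U_\nu(\bxi_\nu)-\nabla U_\nu(\bxi_{\nu+1})\right),
\]
which is positive by Proposition~\ref{prop:potential}.
\item If \(\nu=m\), then \(\x_0=\bxi_m\neq\mathbf0\), and conditions~3 and~4 show that the product is \(\x_0^\top\w\geq(c_{\mathcal S}-1/k_m)\|\x_0\|>0\).
\end{itemize}
In each case, \(g_\nu>0\).
\end{proof}

\subsection{Separation}

\begin{lemma}
\label{lem:separation}
Let \(\mathcal G\subset\R^{m+1}\) be a compact set of lexicographically positive vectors. Then, some \(\p\in\R^{m+1}\) with positive entries satisfies \(\p^\top\g>0\) for all \(\g\in\mathcal G\).
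\end{lemma}

\begin{proof}
A finite combination of lexicographically positive vectors with positive coefficients is lexicographically positive. Indeed, at the first index where any of the vectors is nonzero, all are nonnegative and one is positive. Consequently, the compact convex set
\[
\mathcal K:=\operatorname{conv}\left(\mathcal G\cup\{\mathbf e_0,\ldots,\mathbf e_m\}\right)
\]
omits the origin. Let \(\p\) be its point of least norm. For \(\g\in\mathcal K\), the function \(t\mapsto\|\p+t(\g-\p)\|^2\) on \([0,1]\) is smallest at \(t=0\), so its derivative there is nonnegative. This means that \(\p^\top\g\geq\|\p\|^2>0\). The choice \(\g=\mathbf e_\mu\) gives \(p_\mu>0\).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Consider the set
\begin{equation}
\label{eq:G}
\mathcal G:=\{\g(\x,\w):V(\x)=1,\ \w\in\mathcal W(\x_0)\},
\end{equation}
which does not depend on \(k_0,\ldots,k_{m-1}\), \(L\), or \(\gamma\). The level set \(\{V=1\}\) is compact by Lemma~\ref{lem:lyapunov}. So is the set of pairs \((\x,\w)\) in \eqref{eq:G}: if \(\x^j\to\x\) and \(\w^j\in\mathcal W(\x_0^j)\), upper semicontinuity makes the distance from \(\w^j\) to the compact set \(\mathcal W(\x_0)\) tend to zero, and a subsequence converges to a point of that set. Since \(\g\) is continuous, \(\mathcal G\) is compact.

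By Lemmas~\ref{lem:sign} and~\ref{lem:separation}, there is \(\p\) with positive entries such that \(\p^\top\g>0\) on \(\mathcal G\). Set
\begin{equation}
\label{eq:gains}
\sigma:=\left(\frac{k_m}{p_0\cdots p_m}\right)^{\frac1{m+1}},
\qquad
k_\mu:=\sigma^{\mu+1}p_0\cdots p_\mu.
\end{equation}
For \(\mu=m\), this formula returns the value of \(k_m\) fixed at the outset. The normalized gains are \(\tk=\sigma\p\), so \(c:=\min_{\g\in\mathcal G}\tk^\top\g>0\).

Any \(\x\neq\mathbf0\) can be written as \(\delta(\widehat\x;V(\x)^{1/2})\) with \(V(\widehat\x)=1\), and then \(\mathcal W(\x_0)=\mathcal W(\widehat\x_0)\). Hence, \eqref{eq:scaling} gives \(\tk^\top\g(\x,\w)\geq cV(\x)^\alpha\) for all \(\w\in\mathcal W(\x_0)\). This also holds at the origin, where \(V\) and \(\nabla V\) vanish. By \eqref{eq:derivative}, every solution of \eqref{eq:normalized} satisfies
\[
\dot V\leq-cV^\alpha-2\gamma V\leq-cV^\alpha
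\]
almost everywhere.

In particular, \(V\) is nonincreasing, so \(c_1\varrho(\x(t))^2\leq c_2\varrho(\x(0))^2\). The origin is therefore Lyapunov stable, and maximal solutions are bounded and defined on \([0,\infty)\). While \(V>0\), the derivative of \(V^{1-\alpha}\) is at most \(-c(1-\alpha)\). Thus, \(\x(t)=\mathbf0\) for all
\[
t\geq\frac{V(\x(0))^{1-\alpha}}{c(1-\alpha)}.
\]
The linear change of variables in Lemma~\ref{lem:normalization} carries both properties back to \eqref{eq:system}.
\end{proof}

\section{Gain proposal}
\label{sec:gains}

The argument turns the choice of gains into a system of linear inequalities in \(m+1\) unknowns. With \(\mathcal G\) as in \eqref{eq:G}, its solution set is
\[
\mathcal P:=\{\p\in\R_{>0}^{m+1}:\p^\top\g>0\text{ for all }\g\in\mathcal G\}.
\]

\begin{proposition}
\label{prop:gains}
Under the hypotheses of Theorem~\ref{thm:main}, \(\mathcal P\) is a nonempty open convex cone, and \eqref{eq:gains} maps each of its points to gains for which the conclusion of the theorem holds. Moreover, given finitely many AHCs of the same order \(m\), with \(k_m>1/c_{\mathcal S}\) for each, one choice of \(k_0,\ldots,k_{m-1}\) makes every one of them globally finite-time stable.
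\end{proposition}

\begin{proof}
The set \(\mathcal P\) is a convex cone by its definition, is open because \(\mathcal G\) is compact, and is nonempty by Lemmas~\ref{lem:sign} and~\ref{lem:separation}. The proof of Theorem~\ref{thm:main} uses nothing about \(\p\) beyond \(\p\in\mathcal P\). For the last claim, apply Lemma~\ref{lem:separation} to the union of the finitely many sets \eqref{eq:G}.
\end{proof}

\begin{remark}
In \cite{ahc}, the summands of \eqref{eq:V} carry arbitrary positive coefficients \(\beta_\mu\). Inserting them multiplies the entry \(g_\nu\) in the proof of Lemma~\ref{lem:sign} by \(\beta_\nu\) and leaves the argument intact. With exact thresholds, the recursion of \cite[Algorithm~1]{ahc} makes \(\tk^\top\g\) positive away from the origin, so it returns a point of the corresponding cone \(\mathcal P\). No gains certified by that recursion are therefore lost. Testing membership in \(\mathcal P\) still requires a minimization over the states, which is nonconvex in general.
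\end{remark}

\section{Conclusions}

The finite-time stability theorem for abstract homogeneous chains follows from one sign computation and one separating hyperplane. The sign computation involves only the first nonvanishing Fenchel--Young gap, so the cross terms in the Lyapunov derivative are never evaluated. Separation selects all the gains simultaneously, and Euler's identity handles the damping.

The limitations noted in \cite{ahc} remain. The gains are not obtained in closed form. Also, the common gains of Proposition~\ref{prop:gains} come with a different Lyapunov function for each chain, so no conclusion is drawn for switching networks.

\appendix

\subsection{Auxiliary results}

The following standard properties apply to each potential \(U_\mu\), with \(r=r_{\mu+1}\).

\begin{proposition}
\label{prop:potential}
Let \(U:\X\to\R\) be convex, with \(U\) and \(U^*\) finite and differentiable. Suppose that \(U(\lambda\x)=\lambda^{1+r}U(\x)\) for some \(r>0\) and all \(\x\in\X\) and \(\lambda>0\).
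\begin{enumerate}
\item If \(\x\neq\x'\), then \((\x-\x')^\top(\nabla U(\x)-\nabla U(\x'))>0\).
\item For all \(\x,\y\in\X\) and \(\lambda>0\),
\[
\begin{gathered}
F_U(\lambda\x,\lambda^r\y)=\lambda^{1+r}F_U(\x,\y),\\
\nabla U(\lambda\x)=\lambda^r\nabla U(\x),\quad
\nabla U^*(\lambda^r\y)=\lambda\nabla U^*(\y).
\end{gathered}
\]
In particular, \(\nabla U(\mathbf0)=\mathbf0\).
\end{enumerate}
\end{proposition}

\begin{proof}
For item~1, put \(\y:=\nabla U(\x)\) and \(\y':=\nabla U(\x')\). By \eqref{eq:fenchel}, \(F_U(\x,\y)=F_U(\x',\y')=0\), while \(F_U(\x,\y')\) and \(F_U(\x',\y)\) are positive. The sum of the last two gaps minus the sum of the first two is \((\x-\x')^\top(\y-\y')\).

For item~2, replacing \(\x\) by \(\lambda\x\) in the supremum that defines \(U^*(\lambda^r\y)\) gives \(U^*(\lambda^r\y)=\lambda^{1+r}U^*(\y)\), and hence the identity for \(F_U\). The zero set of \(F_U\) is thus invariant under \((\x,\y)\mapsto(\lambda\x,\lambda^r\y)\). By \eqref{eq:fenchel}, this yields both identities for the gradients.
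\end{proof}

\end{document}
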